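# LEARNING ANY SIMPLE RULE FROM THE NEIGHBOURHOOD OF ONE RANDOM ANCHOR IN A PRODUCT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional generalisation requires correct answers on combinations far from every training example. For group compositions with invertible hidden meanings, changing two positions of one anchor input is known to reveal the whole rule. We study what survives when all algebraic structure is removed. Suppose that inputs have $p$ independent positions and that the anchor is a random input, independent of the rule. For every finite class $\mathcal H$ containing the rule, we prove that the answers within Hamming distance $\sqrt{2p\ln(\ln|\mathcal H|/\epsilon)}$ of the anchor let a learner predict a fresh input with error at most $\epsilon$. At inverse-polynomial error, radius $O(\sqrt{p\log p})$ therefore serves every rule with a polynomial-length description. The proof rests on a concentration inequality for monotone submodular set functions. For uniform bits, we determine the optimal worst-case radius asymptotically, including its leading constant. We also bound the number of queries needed at larger radii, and we treat independent label noise and mixing hidden Markov inputs. The guarantees are information-theoretic, and the general learner is not claimed to be efficient.

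## 1 INTRODUCTION

A learner generalises compositionally when examples covering a small part of a product space support correct predictions on the rest. Anonymous (2026) gives a clean instance. Each of $p$ symbols is translated into a group element by a hidden bijection, and the product is reported through another hidden bijection. The inputs that differ from one *anchor* in at most two positions then determine every answer. That argument depends on inverses and associativity, and it leaves non-invertible meanings open. We ask the question behind it: *which rules can be learned by varying a single example, and how far must the example be varied?*

Existing answers depend on special structure, such as low degree, low sensitivity or reversibility. For a general finite class $\mathcal H$, one can combine concentration of measure with a union bound. A rival that disagrees with the target on an $\epsilon$ fraction of inputs is unlikely to agree with it on a large random ball, so radius $O(\sqrt{p\ln(|\mathcal H|/\epsilon)})$ eliminates all such rivals. This bound is of order $p$ as soon as a rule has one unknown bit per position. The loss is unavoidable for that style of argument, because a class of size $2^p+1$ can contain a badly wrong rival for every anchor.

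We show that a suitable learner needs only $\ln\ln|\mathcal H|$ in place of $\ln|\mathcal H|$. Under a product distribution, one random ball of radius $\rho$ yields the error bound that the usual information-theoretic analysis gives for $e^{\rho^2/2p}$ independent examples. The rule need not be invertible, associative or compositional.

For a numerical example, take $10{,}000$ uniform input bits and any rule with a billion-bit description in a fixed language. The answers within distance 500 of one random anchor give expected error below 1%, although a typical test input is at distance about $5{,}000$.

**Table 1: Radius required around one anchor.** The last two rows assume independent positions.

| Class of rules | Sufficient radius | Guarantee |
|---|---|---|
| Group compositions with bijective dictionaries (Anonymous, 2026) | $2$ | Exact, any anchor |
| Boolean rules of sensitivity $\sigma$ (Gopalan et al., 2016) | $2\sigma$ | Exact, any anchor |
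| Any class of $N$ rules, by a union bound | $O(\sqrt{p\ln(N/\epsilon)})$ | Error $\epsilon$, random anchor |
| Any class of $N$ rules, this paper | $\sqrt{2p\ln((\ln N)/\epsilon)}$ | Error $\epsilon$, random anchor |

We make three contributions.

- **A concentration inequality for information.** In a product space, a fresh input adds on average at most an $e^{-\rho^2/2p}$ fraction of the total information to a random ball of radius $\rho$. This holds for entropy, for rank over any field and for every other monotone submodular measure.
- **Learning from one neighbourhood.** One learner, which need not know the product distribution, has error at most $\ell(F)e^{-\rho^2/2p}$ on every rule $F$ of description length $\ell(F)$.
- **Optimal radius and nearly optimal training-set size.** For uniform bits and classes of size $e^s$, the optimal radius is $(1+o(1))\sqrt{p\ln(s/\epsilon)}$ when $\epsilon\le1/100$ and $1\ll\ln(s/\epsilon)\ll p$. If also $s\ge p^2$ and $\rho$ exceeds that radius by a sufficient constant factor, we determine the query complexity up to a factor $O(\log(2p/\rho))$ in the exponent.

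## 2 RELATED WORK

**Compositional generalisation from restricted supports.** The starting point for this paper is Anonymous (2026), from which we take the anchor and the intervention radius. Other guarantees assume a known composition function or an additive decoder (Wiedemer et al., 2023; Lachapelle et al., 2023). Abbe et al. (2023) train on a Hamming ball and study the low-degree bias of the resulting predictors. Our guarantees assume only bounded complexity. In return they need a random anchor and a larger radius, and they allow a small error.

**Reconstruction from Hamming balls.** A ball of radius $\rho$ determines a polynomial of degree $\rho$ on the Boolean cube, and radius $2\sigma$ determines a Boolean function of sensitivity $\sigma$ (Gopalan et al., 2016). Small balls are hitting sets for regular branching programs of small width (Braverman et al., 2014). Rank concentration gives related spanning statements for polynomials after a suitable algebraic shift (Agrawal et al., 2013; Forbes et al., 2014). Local membership-query learning allows queries near many independent examples (Awasthi et al., 2013; Bary-Weisberg et al., 2020). There the examples already carry enough information, and the issue is running time. We know of no earlier single-anchor bound for general classes that improves on the union bound.

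**Concentration and information inequalities.** For the set function that records whether a fixed set has been hit, our inequality reduces to classical concentration on product spaces (Harper, 1966; Ahlswede et al., 1976). Its antipodal form then gives an exponential version of Kleitman's (1966) diameter bound. Our induction compares the diagonals of a quadrilateral with its sides, an idea due to Enflo (1969) in metric geometry. We use the known submodularity of entropy (Fujishige, 1978) and of information gain under independent noise (Krause & Guestrin, 2005). Bounding prediction error by information gain follows Haussler, Kearns & Schapire (1994). Solving a finite symmetric prediction problem for each test input follows Haussler, Littlestone & Warmuth (1994).

## 3 FRAMEWORK FOR LEARNING AROUND ONE ANCHOR

### 3.1 RULES AND DESCRIPTION LENGTHS

Let $Q$ and $Y$ be finite input and answer alphabets. A *rule* is any function $F:Q^p\to Y$. A *description length* on a class $\mathcal H$ is a function $\ell:\mathcal H\to[0,\infty)$ satisfying

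$$\sum_{F\in\mathcal H}e^{-\ell(F)}\le1. \tag{1}$$

Examples are the constant $\ln|\mathcal H|$, and $\ln2$ times the length of the shortest program for $F$ in a prefix-free binary language.

### 3.2 ANCHORED TRAINING SETS AND GENERALISATION

Unless stated otherwise, inputs follow a product distribution $\mu=\mu_1\times\cdots\times\mu_p$. The anchor $a$ and the test input $x$ are independent draws from $\mu$, and the rule is fixed before they are drawn. For $\rho>0$, let $B(a,\rho)$ contain the inputs at Hamming distance at most $\rho$ from $a$.

A *radius-$\rho$ learner* receives $a$ and may request $F(z)$ for any $z\in B(a,\rho)$. It then returns a predictor $\widehat F$ without seeing $x$. It may use randomness and unlimited computation. Its *error* on $F$ is $\Pr[\widehat F(x)\ne F(x)]$, taken over $a$, $x$ and that randomness.

### 3.3 MEASURES OF INFORMATION

A *polymatroid* on a finite set is a real function $h$ on its subsets that vanishes on the empty set, is monotone and satisfies

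$$h(U\cap V)+h(U\cup V)\le h(U)+h(V). \tag{2}$$

Write $h(U\mid V)=h(U\cup V)-h(V)$, omitting braces around single points. This quantity is nondecreasing in $U$ and nonincreasing in $V$.

There are two main examples. For a random rule $F$, take the entropy $h(U)=H(F|_U)$, in nats. For a feature map $\alpha$ into a vector space, take $h(U)=\dim\operatorname{span}\alpha(U)$.

## 4 RESEARCH QUESTIONS

The results answer five questions.

RQ1: How much information about an unseen answer can one neighbourhood miss?

RQ2: Can a learner use the neighbourhood to predict every fixed rule in a class?

RQ3: What is the smallest radius that works for all classes of a given size?

RQ4: How many examples in the neighbourhood must be labelled?

RQ5: Do the guarantees survive noisy answers and dependent positions?

RQ1 supplies the inequality that RQ2 turns into a learner. RQ3 and RQ4 measure the two costs of that learner, and RQ5 relaxes its assumptions.

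## 5 RESULTS AND ANALYSIS

### 5.1 A1: THE MISSING INFORMATION DECAYS AT A GAUSSIAN RATE

**Theorem 1 (Concentration of information).** *For every polymatroid $h$ on $Q^p$, every product distribution and every $\rho>0$,*

$$\mathbb E_{a,x}\,h\big(x\mid B(a,\rho)\big)\le h(Q^p)\,e^{-\rho^2/2p}. \tag{3}$$

*For the uniform distribution on $\{0,1\}^p$, the factor $e^{-\rho^2/2p}$ improves to $e^{-\rho^2/p}$.*

For a random rule, equation 3 bounds the entropy of a fresh answer given the answers in the ball. Classical concentration handles information that is stored separately in different regions of the input space. Theorem 1 also handles information that is spread over many inputs, as in a code or a secret-sharing scheme.

The proof starts with two copies of the anchor and separates them one position at a time. It tracks how much a ball around one centre adds to a ball around the other, as a function of the difference between their radii. One application of equation 2 bounds each change by a step of a simple random walk. Appendix A gives the details.

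Taking $h$ to be rank gives the following statement directly.

**Corollary 1 (Linear models).** *Let $\alpha:Q^p\to\mathbb K^r$ be any feature map over any field. Under a product distribution,*

$$\Pr_{a,x}\big[\alpha(x)\notin\operatorname{span}\alpha(B(a,\rho))\big]\le r\,e^{-\rho^2/2p}.$$

Thus, if the target is linear in $r$ fixed features, every linear model that fits the ball is correct at $x$ outside an event of this probability.

### 5.2 A2: ONE NEIGHBOURHOOD GIVES AN OCCAM BOUND

**Theorem 2 (Learning from one anchor).** *For every class $\mathcal H$, description length $\ell$ and radius $\rho>0$, there is a radius-$\rho$ learner such that, for every product distribution and every $F\in\mathcal H$,*

$$\Pr[\widehat F(x)\ne F(x)]\le\ell(F)\,e^{-\rho^2/2p}. \tag{4}$$

*For uniform bits the bound is $\ell(F)e^{-\rho^2/p}$. The prediction at $x$ uses only inputs obtained from $a$ by copying at most $\rho$ positions from $x$.*

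The learner considers all recombinations of $a$ and $x$. These form a cube in which every vertex was equally likely to be the anchor. Theorem 1, in its cube form, controls the prediction error under every prior on rules. A minimax argument then gives one strategy that works for each rule separately (Appendix B).

**Corollary 2 (Classes of rules).** *Under a product distribution, the following hold.*

1. *A class with $\ln|\mathcal H|\le s$, where $s\ge1$, is learnable to error $\epsilon<1$ at radius $\sqrt{2p\ln(s/\epsilon)}$.*
2. *A Boolean class of VC dimension $v\ge1$ is learnable to error $\epsilon<1$ at radius $\sqrt{2p\ln(v(p+1)/\epsilon)}$, whatever the size of $Q$.*
3. *Suppose in part 1 that $\mu$ is known and that distinct rules disagree with probability at least $\beta>0$. Then radius $\sqrt{2p\ln(2s/(\beta\delta))}$ gives exact recovery with probability at least $1-\delta$.*

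Part 1 covers non-invertible meanings in the setting of Anonymous (2026). Take alphabets of size $q$ and allow arbitrary input and output dictionaries, an unknown order and bracketing of the positions, and a different unknown table at every node. Then $s=O(pq^2\log q+p\log p)$, so radius $O(\sqrt{p\log(pq/\epsilon)})$ suffices. Part 1 applies equally to circuits of polynomial size. Part 2 includes polynomial-size ReLU classifiers with real weights (Bartlett et al., 2019).

**Fitting the ball is not enough.** Anonymous (2026) calls a training set *sufficient* when only one rule in the class fits it. Theorem 2 cannot be strengthened to that notion. On uniform bits, fix $\rho\le p/4$. Let $\mathcal H$ contain the zero rule and the $2^p$ rules $G_c(z)=\mathbf 1[z\notin B(c,\rho)]$. If the target is zero, $G_a$ fits the whole ball and has error at least $1-e^{-p/8}$.

Nevertheless, Theorem 2 learns this class with error at most $(p+1)e^{-\rho^2/p}$. A successful learner discounts $G_a$, because that rule explains the data only if the anchor happened to land on its centre.

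### 5.3 A3: THE RADIUS IS OPTIMAL

In this subsection and the next, let $s\ge1$, $0<\epsilon\le1/100$ and $L=\ln(s/\epsilon)$. For uniform inputs on $\{0,1\}^p$, let $\rho^*(p,s,\epsilon)$ be the least integer radius at which every Boolean class with $\ln|\mathcal H|\le s$ has a learner with error at most $\epsilon$ on each member.

**Theorem 3 (Optimal radius).** *If $p\to\infty$, $L\to\infty$ and $L=o(p)$, then*

$$\rho^*(p,s,\epsilon)=(1+o(1))\sqrt{pL}.$$

The hard rules are sums modulo two of threshold functions. For $s=1$ there is only one threshold, which is a composition in a cyclic group followed by a non-invertible output dictionary. So the constant radius of the bijective setting can be lost even when the operation remains a group. Appendix C proves the theorem. It also shows that the constant in the exponent of equation 3 is optimal over general alphabets.

### 5.4 A4: A LARGER RADIUS PERMITS FEWER QUERIES

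At the optimal radius, the ball is an exponentially small part of the domain but has superpolynomial size. The next theorem describes the trade between radius and training-set size.

**Theorem 4 (Radius and query count).**

1. *Let $\ln|\mathcal H|\le s$ and $\sqrt{12pL}\le\rho\le p$. Given unlabelled samples from a product distribution, a radius-$\rho$ learner attains error $\epsilon$ on every $F\in\mathcal H$ with at most*
$$(s/\epsilon)^{26(p/\rho)\ln(2ep/\rho)}$$
*non-adaptive queries.*
2. *Suppose $s\ge p^2$ and $L=o(p)$. For large $p$ there is a Boolean class on $\{0,1\}^p$, with $\ln|\mathcal H|\le s$, for which the following holds under uniform inputs. For any $1\le\rho\le p$, a radius-$\rho$ learner with error at most $\epsilon$ on each member needs more than*
$$\tfrac14(s/\epsilon)^{p/(16\rho)}$$
*queries in the worst case, even if it is adaptive.*

In particular, fix any $\delta>0$ and suppose $L\le\delta^2p/12$. Then polynomially many examples in $s/\epsilon$ suffice, all agreeing with one anchor on at least a $1-\delta$ fraction of positions.

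The training set is simple to generate. Draw unlabelled *donor* inputs, and copy a few blocks from one donor at a time into the anchor. This construction depends on the class only through $s$. Appendix D proves both bounds.

### 5.5 A5: INDEPENDENT NOISE AND MIXING INPUTS PRESERVE THE GUARANTEE

A *stochastic rule* $\theta$ assigns a distribution $P_\theta(\cdot\mid z)$ on $Y$ to each input. Each input receives one independently drawn answer, so repeating a query reveals nothing new. We measure predictions by squared Hellinger distance,

$$D(P,P')=\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2.$$

A *$\gamma$-mixing hidden Markov distribution* has $x_i=f_i(Z_i)$, where $Z_1,\ldots,Z_p$ is a finite-state Markov chain. Its transitions must satisfy $\Pr[Z_i=z'\mid Z_{i-1}=z]\ge\gamma\nu_i(z')$ for some probability distributions $\nu_i$ and some $\gamma>0$.

**Theorem 5 (Noise and dependence).**

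1. *For a finite family of stochastic rules with description length $\ell$, there is a radius-$\rho$ learner whose predicted distributions satisfy*
$$\mathbb E\Big[\mathbf 1[x\notin B(a,\rho)]\,D\big(P_\theta(\cdot\mid x),\widehat P(\cdot\mid x)\big)\Big]\le\ell(\theta)\,e^{-\rho^2/2p}$$
*for every member $\theta$ and every product distribution.*
2. *For a $\gamma$-mixing hidden Markov distribution known to the learner, equations 3 and 4 and part 1 hold with $e^{-\gamma^4\rho^2/2p}$ in place of $e^{-\rho^2/2p}$.*

The proofs are in Appendix B. Some restriction on the distribution is necessary. If it is split between two distant clusters, a ball in one cluster need reveal nothing about the other.

## 6 DISCUSSION AND CONCLUSION

With independent positions, extrapolation from one random example requires no algebraic structure. Every rule with a polynomial-length description can be learned to inverse-polynomial error from changes to $O(\sqrt{p\log p})$ positions. Group structure with invertible meanings improves this to radius two, exact answers, an arbitrary anchor and a fast algorithm. Our lower bounds show that such a radius, and such a small training set, are unavailable in general.

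The results also refine the distinction between what examples reveal and what a learner makes of them. A neighbourhood can support accurate prediction while admitting rules that fit it perfectly and fail almost everywhere else. Linear models with fixed features avoid this problem, but general interpolating learners do not.

The general learner solves exponentially large convex programs, and we prove nothing about gradient training. We also assume that the target belongs to the class. Tolerating adversarial corruption remains open, as does closing the logarithmic gap in Theorem 4.

## A CONCENTRATION OF INFORMATION

### A.1 AN INEQUALITY ON THE WEIGHTED CUBE

Let $c_1,\ldots,c_n$ be positive integers. Give $\{0,1\}^n$ the distance $\sum_t c_t\mathbf 1[u_t\ne v_t]$. Write $B_c(u,i)$ for the ball of radius $i$, which is empty when $i<0$, and write $\bar u$ for the antipode of $u$. Set

$$\kappa(c,\rho)=\inf_{\lambda>0}e^{-\lambda\rho}\prod_{t=1}^n\cosh(\lambda c_t).$$

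**Lemma 1 (Antipodal inequality).** *For every polymatroid $h$ on $\{0,1\}^n$, every $\rho>0$ and a uniform vertex $u$,*

$$\mathbb E_u\,h\big(\bar u\mid B_c(u,\rho)\big)\le\kappa(c,\rho)\,h(\{0,1\}^n).$$

*Proof.* Put $h_*=h(\{0,1\}^n)$. Let $u^t$ be $u$ with its first $t$ bits flipped. For integers $i,j,k$, define

$$K_t(i,j)=\mathbb E_u\,h\big(B_c(u^t,i)\mid B_c(u,j)\big),\qquad \Phi_t(k)=\sum_{i\in\mathbb Z}K_t(i,i+k).$$

Each sum has finitely many nonzero terms, since $K_t(i,j)=0$ if $i<0$ or $j\ge c_1+\cdots+c_n$.

**Initial value.** Let $\psi(i)=\mathbb E_u h(B_c(u,i))$, which rises from $0$ to $h_*$. For $k\ge0$ we have $\Phi_0(k)=0$. For $k<0$, the sum $\sum_i(\psi(i)-\psi(i+k))$ telescopes to $|k|h_*$. Writing $z_+=\max(z,0)$, we obtain

$$\Phi_0(k)=h_*\,(-k)_+. \tag{5}$$

**One position.** Fix $t\ge1$ and $u$, and put $v=u^{t-1}$. Let $u'$ and $v'$ be $u$ and $v$ with bit $t$ flipped. Then

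$$u^t=v',\qquad (u')^{t-1}=v',\qquad (u')^t=v.$$

Consider the sets

$$U=B_c(v',i)\cup B_c(u',j+c_t),\qquad V=B_c(v,i+c_t)\cup B_c(u,j).$$

The triangle inequality gives $B_c(v',i)\subseteq B_c(v,i+c_t)$ and $B_c(u,j)\subseteq B_c(u',j+c_t)$. Therefore

$$U\cap V\supseteq B_c(v',i)\cup B_c(u,j),\qquad U\cup V=B_c(v,i+c_t)\cup B_c(u',j+c_t).$$

By monotonicity and equation 2,

$$h\big(B_c(v',i)\cup B_c(u,j)\big)+h\big(B_c(v,i+c_t)\cup B_c(u',j+c_t)\big)\le h(U)+h(V).$$

Subtract $h(B_c(u,j))+h(B_c(u',j+c_t))$ from both sides and average over $u$. Since $u'$ is also uniform,

$$K_t(i,j)+K_t(i+c_t,j+c_t)\le K_{t-1}(i,j+c_t)+K_{t-1}(i+c_t,j).$$

Setting $j=i+k$ and summing over $i$ gives

$$\Phi_t(k)\le\tfrac12\Phi_{t-1}(k+c_t)+\tfrac12\Phi_{t-1}(k-c_t). \tag{6}$$

Let $W=\sum_t\xi_tc_t$, with independent uniform signs $\xi_t$. Iterating equation 6 and using equation 5 yields

$$\Phi_n(k)\le h_*\,\mathbb E(W-k)_+. \tag{7}$$

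**The antipodal term.** Put $R=\lfloor\rho\rfloor+1$. The quantity to be bounded is $K=K_n(0,R-1)$. For $m\ge1$ and $0\le i<m$, we have $K_n(i,i+R-m)\ge K$, because $h(\cdot\mid\cdot)$ is nondecreasing in its first argument and nonincreasing in its second. Hence

$$mK\le\Phi_n(R-m)\le h_*\,\mathbb E(W-R+m)_+.$$

Multiply by $e^{-\lambda m}$ and sum over $m\ge1$. On the right, substitute the integer $m'=W-R+m$ and extend the sum to all $m'\ge1$. This gives

$$K\sum_{m\ge1}me^{-\lambda m}\le h_*\,\mathbb E\,e^{\lambda(W-R)}\sum_{m'\ge1}m'e^{-\lambda m'}.$$

Cancel the common sum. The lemma follows from $R>\rho$ and $\mathbb Ee^{\lambda W}=\prod_t\cosh(\lambda c_t)$. □

### A.2 PROOF OF THEOREM 1

Let $C=\prod_i\{a_i,x_i\}$. This is a cube with unit weights, and its dimension $n\le p$ is the Hamming distance between $a$ and $x$. Exchanging $a_i$ with $x_i$ preserves the joint probability of $(a,x)$. Consequently, given $C$, the anchor is a uniform vertex and $x$ is its antipode.

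Restrict $h$ to $C$. We have $h(x\mid B(a,\rho))\le h(x\mid B(a,\rho)\cap C)$ and $h(C)\le h(Q^p)$. Lemma 1 therefore bounds the left side of equation 3 by $h(Q^p)\,\mathbb E\kappa$. For every $\lambda>0$,

$$\mathbb E\kappa\le e^{-\lambda\rho}\,\mathbb E(\cosh\lambda)^n. \tag{8}$$

In general, $(\cosh\lambda)^n\le e^{p\lambda^2/2}$. Taking $\lambda=\rho/p$ gives $\mathbb E\kappa\le e^{-\rho^2/2p}$.

For uniform bits, $n$ is binomial with parameters $p$ and $1/2$, so

$$\mathbb E(\cosh\lambda)^n=\cosh^{2p}(\lambda/2)\le e^{p\lambda^2/4}.$$

Taking $\lambda=2\rho/p$ gives $\mathbb E\kappa\le e^{-\rho^2/p}$. □

## B CONSTRUCTION OF THE LEARNER

### B.1 PREDICTION ON ONE CUBE

We work with stochastic rules, which include deterministic ones. Fix a set of distinct inputs identified with a weighted cube, and suppose $\sum_tc_t>\rho$. A *strategy* assigns a distribution $\widehat P$ on $Y$ to each vertex $u$ and each labelling of $B_c(u,\rho)$. Its *risk* on $\theta$ is the expectation of $D(P_\theta(\cdot\mid\bar u),\widehat P)$ over uniform $u$ and the labels.

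**Lemma 2 (One strategy for all rules).** *For a finite family with description length $\ell$, some strategy has risk at most $\kappa(c,\rho)\ell(\theta)$ on every member $\theta$.*

*Proof.* First draw $\theta$ from an arbitrary prior $\Pi$, and let $y_U$ denote the labels on a set $U$. Define $h(U)=I(\theta;y_U)$. For $z\notin U$, conditional independence of the labels gives

$$h(z\mid U)=H(y_z\mid y_U)-H(y_z\mid\theta).$$

This is nonnegative and nonincreasing in $U$, so $h$ is a polymatroid. Its total value is at most $H(\Pi)$. Equation 1 and Gibbs' inequality give $H(\Pi)\le\mathbb E_\Pi\ell(\theta)$.

The quantity $h(z\mid U)$ also equals the expected Kullback–Leibler divergence from $P_\theta(\cdot\mid z)$ to the posterior predictive distribution of $y_z$ given $y_U$. By Jensen's inequality,

$$\mathrm{KL}(P\,\|\,P')\ge-2\ln\sum_y\sqrt{P(y)P'(y)}\ge D(P,P').$$

Since $\bar u\notin B_c(u,\rho)$, Lemma 1 shows that the posterior predictive strategy satisfies

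$$\mathbb E_{\theta\sim\Pi}\big[\operatorname{risk}(\theta)-\kappa(c,\rho)\ell(\theta)\big]\le0.$$

The left side is continuous, linear in $\Pi$ and convex in the strategy. Both range over compact convex sets of finite dimension. The minimax theorem gives one strategy satisfying the inequality for every prior, including each point mass. □

### B.2 PROOFS OF THEOREM 2 AND THEOREM 5, PART 1

For every cube $C=\prod_i\{a_i,x_i\}$ of dimension greater than $\rho$, fix a strategy from Lemma 2. This choice depends on the cube, but not on $\mu$ or on which vertex is the anchor.

To predict at $x\notin B(a,\rho)$, apply the strategy for the cube spanned by $a$ and $x$. It reads only labels in $C\cap B(a,\rho)$. Given $C$, the anchor is uniform and $x$ is antipodal, so the expected loss is at most $\ell(\theta)\,\mathbb E\kappa$. The bounds following equation 8 prove part 1 of Theorem 5.

For a deterministic rule, return the observed answer inside the ball, and draw $\widehat F(x)$ from $\widehat P$ outside it. If $\widehat P$ gives probability $z$ to the correct answer, its Hellinger loss is $2(1-\sqrt z)\ge1-z$. The error is therefore at most the expected loss, which proves Theorem 2. □

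### B.3 PROOF OF COROLLARY 2

For part 1, take $\ell\equiv s$.

For part 2, apply Lemma 2 on each cube to the distinct restrictions of the class. By Sauer's (1972) lemma, there are at most $(2^p+1)^v\le e^{v(p+1)}$ of them. We may therefore take $\ell\equiv v(p+1)$ on every cube.

For part 3, apply part 1 with $\epsilon=\beta\delta/2$ and return the member of $\mathcal H$ closest to $\widehat F$ under $\mu$. This member is $F$ unless $\mu(\widehat F\ne F)\ge\beta/2$. Markov's inequality bounds the probability of that event by $\delta$. □

### B.4 PROOF OF THEOREM 5, PART 2

Generate each hidden chain as follows. At every position $i\ge2$, restart from $\nu_i$ with probability $\gamma$, and otherwise use the residual transition probabilities. Place a *cut* before $i$ when the chains for $a$ and $x$ both restart there. Cuts occur independently with probability $\gamma^2$, and they divide the positions into pieces.

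Given the cuts, the pairs of substrings on different pieces are independent, and each pair is exchangeable. Condition also on these unordered pairs. The anchor is then uniform on a cube with one coordinate for each piece on which $a$ and $x$ differ, and $x$ is its antipode.

Weight each coordinate by the length of its piece. The weighted ball lies inside the Hamming ball of the same radius, so Lemmas 1 and 2 apply as before. The learner samples the cuts from their conditional distribution given $(a,x)$, which preserves the joint law. It remains to bound $\mathbb E\kappa$.

Give each piece an independent uniform sign, and let $\xi_i$ be the sign at position $i$. Since $\cosh\ge1$,

$$\mathbb E\prod_t\cosh(\lambda c_t)\le\mathbb E\,e^{\lambda(\xi_1+\cdots+\xi_p)}.$$

The signs form a Markov chain with $\mathbb E[\xi_i\mid\xi_{i-1}]=(1-\gamma^2)\xi_{i-1}$. Given the earlier signs, the two values of $\xi_i$ lead to conditional means of the total that differ by at most $2\sum_{j\ge0}(1-\gamma^2)^j=2/\gamma^2$. Applying Hoeffding's lemma to each martingale increment bounds the right side by $e^{p\lambda^2/(2\gamma^4)}$. Taking $\lambda=\gamma^4\rho/p$ gives $\mathbb E\kappa\le e^{-\gamma^4\rho^2/2p}$. □

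## C LOWER BOUNDS ON THE RADIUS

Identify bits with signs, and let $W_n$ denote a sum of $n$ independent uniform signs. We use the standard moderate-deviation estimate

$$\ln\Pr[W_n>t]=-(1+o(1))\frac{t^2}{2n}\qquad\text{when } t/\sqrt n\to\infty \text{ and } t/n\to0. \tag{9}$$

### C.1 PROOF OF THEOREM 3

Theorem 2 gives $\rho^*\le\lceil\sqrt{pL}\rceil$. For the lower bound, fix $0<\delta<1$ and put $\rho=(1-\delta)\sqrt{pL}$.

Let $M=\lfloor s\rfloor\ge s/2$. Draw independent uniform vectors $w_1,\ldots,w_M\in\{\pm1\}^p$ and define

$$A_j=\{z:\langle w_j,z\rangle>\rho\},\qquad F_b(z)=\sum_{j=1}^M b_j\mathbf 1[z\in A_j]\bmod2,\qquad b\in\{0,1\}^M. \tag{10}$$

Let $E_j$ be the event that $x\in A_j$ and $B(a,\rho)\cap A_j=\varnothing$.

Fix $a,x$ at distance at least $p/2$, an event of probability at least $1/2$. Write $\langle w_j,x\rangle=R_0+R_1$, where $R_0$ sums over the positions on which $a$ and $x$ agree. Then $\langle w_j,a\rangle=R_0-R_1$, and $R_0,R_1$ are independent sums of signs.

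Moving within the ball changes the inner product by at most $2\rho$. Thus $E_j$ holds whenever $|R_0|\le\sqrt p$ and $R_1>\rho+\sqrt p$. Chebyshev's inequality gives the first condition probability at least $1/2$. The sum $R_1$ has at least $\lceil p/2\rceil$ terms, and any further terms have nonnegative total with probability at least $1/2$. Hence, by equation 9,

$$\Pr[E_j\mid a,x]\ge\pi:=\tfrac14\Pr\big[W_{\lceil p/2\rceil}>\rho+\sqrt p\big]=e^{-(1+o(1))(1-\delta)^2L}.$$

The events $E_j$ are independent given $a,x$, so

$$\Pr\Big[\bigcup_jE_j\Big]\ge\tfrac12\big(1-(1-\pi)^M\big)\ge\tfrac14\min(1,M\pi).$$

Fix vectors $w_j$ for which this bound holds over $a,x$ alone. They define a class of size at most $2^M\le e^s$.

Draw $b$ uniformly. On $E_j$, flipping $b_j$ changes $F_b(x)$ and leaves every answer in the ball unchanged. Every learner therefore has average error at least $\frac18\min(1,M\pi)$. For large $p$, we have $\pi\ge e^{-(1-\delta)L}$ and so $M\pi\ge\epsilon e^{\delta L}/2$. The average error then exceeds $\epsilon$. Since $\delta$ was arbitrary, the theorem follows. □

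### C.2 THE CONSTANT FOR GENERAL ALPHABETS

Let $Q$ be a finite field with at least $2p$ elements, let $\mu$ be uniform, and let $0<\rho<p$ be an integer. Choose the largest integer $i$ with $2i<p-\rho$. Define $\alpha(z)=\bigotimes_t(1,z_t)$ and the polymatroid

$$h(U)=\dim\operatorname{span}\alpha\Big(\bigcup_{z\in U}B(z,i)\Big).$$

Its total value is $2^p$. With probability at least $1/2$, the inputs $a$ and $x$ differ everywhere. Their recombinations then give a basis indexed by the sets $T$ of positions copied from $x$.

In this basis, $\alpha(B(a,i+\rho))$ spans the vectors with $|T|\le i+\rho$, while $\alpha(B(x,i))$ spans those with $|T|\ge p-i$. These ranges are disjoint, so $h(x\mid B(a,\rho))=\sum_{j\le i}\binom pj$. It follows that

$$\mathbb E\,h(x\mid B(a,\rho))\ge\tfrac12h(Q^p)\Pr[W_p>\rho].$$

By equation 9, the constant $1/2$ in the exponent of equation 3 cannot be increased.

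## D QUERY COUNTS

### D.1 PROOF OF THEOREM 4, PART 1

Set $g=\lfloor\rho^2/(12pL)\rfloor$, so that $1\le g\le p$ and $g\ge\rho^2/(24pL)$. Divide the positions into $k=\lceil p/g\rceil\le2p/g$ blocks of length at most $g$.

Draw $m=\lfloor s/(3\epsilon^2)\rfloor$ independent donors from $\mu$. For each donor, query every input obtained by copying at most $\rho/g$ of its blocks into the anchor. All these queries lie in $B(a,\rho)$.

Regard each block as one symbol. By Theorem 2, the queries for a donor predict its answer with error at most

$$s\,e^{-(\rho/g)^2/2k}\le s\,e^{-\rho^2/(4pg)}\le s\,e^{-3L}.$$

All $m$ predictions are therefore correct except with probability at most $ms\,e^{-3L}\le\epsilon/3$.

Return any member of $\mathcal H$ that agrees with these predictions, or an arbitrary member if none does. The probability that some rule with error above $\epsilon/3$ agrees with the target on all donors is at most

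$$e^{s-m\epsilon/3}\le e^{s(1-1/(10\epsilon))}\le\epsilon/3.$$

The total error is thus at most $\epsilon$.

Finally, $\sum_{j\le r}\binom kj\le(ek/r)^r$ for real $0<r\le k$. With $r=\rho/g\le24pL/\rho$, the number of queries is at most $m(2ep/\rho)^{24pL/\rho}$. Since $m\le(s/\epsilon)^2$, this is within the stated bound. □

### D.2 PROOF OF THEOREM 4, PART 2

Put $M=\lfloor s/(2p)\rfloor\ge\sqrt s/4$ and $\tau=\sqrt{pL/2}$. Use the rules of equation 10 with $A_j=\{z:\langle w_j,z\rangle>\tau\}$, now letting both $b$ and the vectors $w_j$ vary within the class. Its size is at most $2^{M(p+1)}\le e^s$. Draw all these parameters uniformly.

Suppose that a learner makes at most $T\le\frac14e^{pL/(16\rho)}$ queries. Call $j$ *unseen* if no query lies in $A_j$.

Run the learner with the $j$th term of the target deleted. The resulting queries are independent of $w_j$, and the true run is identical if they all miss $A_j$. We have $\langle w_j,a\rangle\le0$ with probability at least $1/2$. For each query $z$ of the modified run, Hoeffding's inequality gives

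$$\Pr[\langle w_j,z-a\rangle>\tau]\le e^{-\tau^2/(8\rho)}=e^{-pL/(16\rho)}.$$

By a union bound, each $j$ is unseen with probability at least $1/4$.

Let $\beta=\Pr[W_p>\tau]=e^{-(1+o(1))L/4}$, and let $N$ count the unseen $j$ with $x\in A_j$. The test input is independent of the run, so $\mathbb EN\ge M\beta/4$. The events $x\in A_j$ are independent, so $\mathbb EN^2\le M\beta+(M\beta)^2$. By the Cauchy–Schwarz inequality,

$$\Pr[N>0]\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\tfrac1{32}\min(1,M\beta).$$

If $j$ is unseen and $x\in A_j$, flipping $b_j$ preserves the transcript and changes the correct answer. The average error is therefore at least $\frac1{64}\min(1,M\beta)$. Since $M\beta/\epsilon\ge\frac14e^{L/2}\beta\to\infty$ and $\epsilon\le1/100$, this exceeds $\epsilon$ for large $p$. □
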